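\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\Pol}{\mathcal P}
\newcommand{\F}{\mathcal F}
\newcommand{\U}{\mathcal U}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\one}[1]{\mathbf 1\{#1\}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Estimating Truncated Conditional Expectations\\ without a Smooth Quantile or a Density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two-stage estimators of truncated conditional expectations are known to be asymptotically normal when the conditional quantile is smooth and the outcome has a positive conditional density. This paper shows that neither condition is needed. Suppose that the truncated expectation itself is smooth in the covariate at levels near the one of interest. Then, with a local quadratic first stage, the limit theorem of Olma (2021) holds with the same bias and variance whenever the quantile at the evaluation point is unique. At interior points and the usual bandwidths, uniqueness is also necessary. The original local linear first stage suffices if there is no atom at that quantile. A richer first stage extends the limit theorem to every dimension and every order of smoothness. One further step removes the uniqueness condition and gives confidence intervals that are valid uniformly over distributions with arbitrary atoms and gaps.
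\end{abstract}

\section{Introduction}
Mean income in the bottom fifth of a population, the expected shortfall of a portfolio, and the trimming bounds of \citet{Lee} all average an outcome over one tail of its distribution. Given a covariate $X$, the corresponding parameter is
\[
m(\eta,x)=\frac1\eta\int_0^\eta Q(u,x)\,du,\qquad Q(u,x)=\inf\{y:F(y|x)\ge u\},
\]
where $F(\cdot|x)$ is the distribution function of the outcome $Y$ given $X=x$. For a continuous outcome, this is $\E[Y|Y\le Q(\eta,X),X=x]$.

\citet{Olma} estimates $m(\eta,x_0)$ by a local quantile regression followed by a local linear regression of a Neyman-orthogonal transformation of $Y$. His main result, Theorem~1, shows that the estimator has the normal limit it would have if $Q$ were known. In addition to what a regression with known $Q$ requires, the theorem assumes that $Q(\eta,\cdot)$ has a Lipschitz derivative and that $Y$ has a continuous, positive conditional density around the quantile. These conditions make the first stage an accurate estimator of $Q$, and orthogonality then squares its error.

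In this paper, I show that such accuracy is unnecessary. What matters is the bias caused by trimming at the wrong point, and this bias is proportional to the excess risk that quantile regression minimizes. The function $u\,m(u,x)$ is convex in $u$. If it is also smooth in $x$ for $u$ near $\eta$, then there is a polynomial trimming threshold whose bias is of no larger order than the error of a Taylor approximation to $m$. This is true even if $Q(\eta,\cdot)$ has an arbitrarily small H\"older exponent, or if $Y$ has no density.

There are three main results. Theorem~\ref{th:main} obtains Olma's limit distribution when the $\eta$-quantile at $x_0$ is unique, and shows that this condition cannot be dropped. It contains his theorem for equal bandwidths in the two stages, the choice he recommends. Theorem~\ref{th:multi} gives the equivalence with the known-quantile estimator for any number of covariates and any order of smoothness, with no restriction linking the two. Theorem~\ref{th:unif} dispenses with uniqueness by modifying the estimator. Its normal approximation is uniform in the data generating process, a property that \citet{Olma} leaves aside.

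\paragraph*{Related Literature.}
Earlier kernel estimators include those of \citet{Kato} and \citet{LX}. Later work combines the orthogonal moment with series estimators \citep{HTZ}, generic learners \citep{KO}, and neural networks \citep{YTWZ}; see also the initial estimator of \citet{LZH}. These later analyses control the first stage through a convergence rate for the estimated quantile. No such rate is assumed or used here.

Without covariates, \citet{Stigler} proved that a trimmed mean is asymptotically normal if and only if the trimming quantiles are unique; see also \citet{ZH}. \citet{CHM} treat vanishing trimming proportions. The additional problem with covariates is to approximate the trimming threshold as a function of $x$.

Several tools are borrowed. The variational formula for $m$ is due to \citet{RU}, and the decomposition of the check function is a form of the identity of \citet{Knight}. Helly-type arguments for affine and polynomial selections appear in \citet{BN} and \citet{Wasowicz}. Lemma~\ref{le:min} discretizes the formula for the $\epsilon$-subdifferential of a convex function \citep[Section~23]{Rock}. Conditioning on an independent estimate of a non-unique optimizer, as in Section~\ref{sec:inf}, is an idea used by \citet{LvdL}.

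\paragraph*{Outline of the Paper.}
Section~\ref{sec:est} defines the estimator, and Section~\ref{sec:asy} develops its limit theory. Section~\ref{sec:inf} treats uniform inference, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:con} closes the paper. All proofs are in the Appendix.

\section{Estimator}\label{sec:est}
Until Section~\ref{sec:multi}, $X$ is scalar with support $\X$. Let $\Pol_p$ be the polynomials of degree at most $p$. For a kernel $k$ and bandwidth $h$, put $N=nh$, $k_i=k((X_i-x_0)/h)/N$, and $\X_h=\{x\in\X:|x-x_0|\le h\}$. The first stage, of degree $p\in\{1,2\}$, is any solution of
\[
\wh\pi_u\in\argmin_{\pi\in\Pol_p}\sum_{i=1}^n k_i\,\rho_u(Y_i-\pi(X_i)),\qquad \rho_u(y)=y(u-\one{y\le0}).
\]
Let $w_i$ be the weights of the local linear estimator at $x_0$ with the same kernel and bandwidth. The second stage is
\[
\wh m(u)=\sum_{i=1}^n w_i\,\psi_i(u,\wh\pi_u(X_i)),\qquad \psi_i(u,q)=q-\frac1u(q-Y_i)_+ .
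\]
For $p=1$, this is Olma's estimator with equal bandwidths. The infeasible benchmark is $\wt m=\sum_i w_i\psi_i(\eta,Q(\eta,X_i))$. Given the covariates, its bias and variance are
\[
b_n=\sum_i w_i\,m(\eta,X_i)-m(\eta,x_0),\qquad s_n^2=\sum_i w_i^2\sigma^2(X_i),
\]
where
\[
\sigma^2(x)=\frac{v(x)+(1-\eta)(Q(\eta,x)-m(\eta,x))^2}{\eta},\qquad v(x)=\frac1\eta\int_0^\eta(Q(u,x)-m(\eta,x))^2du .
\]

\section{Asymptotic Properties}\label{sec:asy}
I write $G(u,x)=u\,m(u,x)$ and $Y_-=\max\{-Y,0\}$, and $a_n\prec c_n$ means $a_n/c_n\to0$. Neighborhoods and derivatives in $x$ are relative to $\X$.

\subsection{Assumptions}
The numbering matches that of \citet{Olma}. The substantive change is in Assumption~\ref{as:2}.

\begin{assumption}\label{as:1}
The pairs $(X_i,Y_i)$ are i.i.d., $\X$ is an interval containing $x_0$, and $X$ has a density $f_X$ that is continuous and positive at $x_0$. Further, $\eta\in(0,1)$ and $\E[Y_-|X=x]<\infty$ near $x_0$.
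\end{assumption}

\begin{assumption}\label{as:2} At least one of the following holds.
\begin{enumerate}[label=(\alph*),nosep]
\item $\partial_x^2m(u,x)$ exists and is jointly continuous near $(\eta,x_0)$. If $p=1$, then also $F(\cdot|x_0)$ has no atom at $Q(\eta,x_0)$.
\item $Q(\eta,\cdot)$ has a Lipschitz derivative near $x_0$, and $F(y|x)$ is continuous at the point $(Q(\eta,x_0),x_0)$.
\end{enumerate}
\end{assumption}

Part (a) is the case of interest. For $p=2$, it asks only that the usual smoothness of the estimand hold at neighboring levels as well. Part (b) is implied by Olma's Assumption~2, and is included so that his setting is a special case.

\begin{assumption}\label{as:3}
Near $x_0$, $m(\eta,\cdot)$ is twice continuously differentiable, $v$ is continuous and positive, and $\E[Y_-^{2+\xi}|X=x]$ is bounded for some $\xi>0$.
\end{assumption}

\begin{assumption}\label{as:4}
$k$ is a continuous, symmetric probability density that vanishes outside $[-1,1]$. The bandwidth satisfies $h\to0$ and $N\to\infty$.
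\end{assumption}

Asymptotic normality turns on one more condition:
\begin{equation}\label{C}\tag{C}
Q(u,x)\text{ is continuous at the point }(\eta,x_0).
\end{equation}
Olma's Assumption~2 implies \eqref{C}. Under Assumption~\ref{as:2}(a), condition \eqref{C} is equivalent to continuity of $Q(\cdot,x_0)$ at $\eta$, that is, to uniqueness of the $\eta$-quantile of $F(\cdot|x_0)$; see Lemma~\ref{le:cont}.

\subsection{Asymptotic Distribution}
Define the \emph{trimming loss} of a threshold $q$ as
\begin{equation}\label{eq:loss}
\ell(\eta,q,x)=\eta\big(m(\eta,x)-\E[\psi_i(\eta,q)|X_i=x]\big)=\max_{u\in[0,1]}\int_\eta^u(q-Q(z,x))\,dz\ \ge0 .
\end{equation}
The effect of the first stage is governed by the best loss attainable with a polynomial and by the spacing of the quantiles:
\[
\epsilon_n=\inf_{\pi\in\Pol_p}\sup_{x\in\X_h}\ell(\eta,\pi(x),x),\qquad
\Omega_n(t)=\sup_{x\in\X_h}\big(Q(\eta+t,x)-Q(\eta-t,x)\big).
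\]

\begin{lemma}\label{le:equiv}
Let Assumptions~\ref{as:1} and~\ref{as:4} hold, where $\eta$ and the law of $Y$ given $X$ may vary with $n$. Let $\sqrt{\eta(1-\eta)/N}\le\tau_n\prec\eta(1-\eta)$. For each $\alpha>0$ there is a constant $A$, depending only on $\alpha$, $p$, $k$, $x_0$ and the law of $X$, such that for large $n$, with probability at least $1-\alpha$,
\[
\sup_{|u-\eta|\le\tau_n}\Big|\wh m(u)-\sum_iw_i\psi_i(u,Q(\eta,X_i))\Big|\le\frac A\eta\big(\epsilon_n+\tau_n\Omega_n(A\tau_n)\big).
\]
\end{lemma}

Under Olma's assumptions, $\epsilon_n=O(h^4)$ and $\Omega_n(t)=O(t)$, which recovers his remainder $O_p(h^4+N^{-1})$. The next lemma, which is the key step, bounds $\epsilon_n$ without any smoothness of $Q(\eta,\cdot)$. It holds for every degree $p$.

\begin{lemma}\label{le:helly}
Let $\mathcal I\subset\X$ be an interval of length $L$, let $\delta\in(0,1]$, and put $\U=[\eta-\delta,\eta+\delta]\cap[0,1]$. Suppose that for every $u\in\U$, the function $H(u,x)=\int_\eta^uQ(z,x)dz$ is $p$ times continuously differentiable in $x$, with $|\partial_x^pH(u,x)-\partial_x^pH(u,x')|\le\omega$ for all $x,x'\in\mathcal I$. Put $\theta=\omega L^p/p!$. Then some $\pi\in\Pol_p$ satisfies
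\begin{equation}\label{eq:sand}
(u-\eta)\pi(x)-H(u,x)\le\theta\quad\text{for all }u\in\U,\ x\in\mathcal I,
\end{equation}
and consequently $\sup_{x\in\mathcal I}\ell(\eta,\pi(x),x)\le\theta/\delta$.
\end{lemma}

Each $H(u,\cdot)$ has its own Taylor polynomial. The point of the lemma is that, by convexity in $u$, a single polynomial serves all levels.

Let $\mu=\int t^2\bar k(t)dt$ and $\kappa=\int\bar k(t)^2dt$, where $\bar k$ is the equivalent kernel of the local linear estimator at $x_0$. In the interior, $\bar k=k$.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:1}--\ref{as:4} hold.
\begin{enumerate}[label=(\roman*)]
\item If \eqref{C} holds, then $\wh m(\eta)-\wt m=o_p(h^2+N^{-1/2})$ and
\begin{equation}\label{eq:clt}
\sqrt{nh}\,\big(\wh m(\eta)-m(\eta,x_0)-\mathcal Bh^2\big)\xrightarrow{d}\mathcal N(0,V),
\end{equation}
where $\mathcal B=\frac12\mu\,\partial_x^2m(\eta,x_0)+o_p(1)$ and $V=\kappa\sigma^2(x_0)/f_X(x_0)$.
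\item Suppose that Assumption~\ref{as:2}(a) holds with $p=2$, $x_0$ is interior, and $nh^5=O(1)$. If \eqref{C} fails, then \eqref{eq:clt} fails for every such $\mathcal B$ and every $V\ge0$.
\end{enumerate}
\end{theorem}

The bias and variance are those in Theorem~1 of \citet{Olma}, at interior and boundary points alike. The quadratic first stage is needed only because of atoms. At an atom, the loss can be linear in $|q-Q(\eta,x)|$, so a straight line can leave a loss of order $h^2$.

\subsection{Estimated and Drifting Truncation Levels}
Lemma~\ref{le:equiv} is uniform over nearby levels. Hence the first-order expansion in Olma's Theorem~2 also holds under the weaker conditions.

\begin{corollary}\label{co:est}
Put $r_n=h^2+N^{-1/2}$. Under the conditions of Theorem~\ref{th:main}(i), if $\wh\eta-\eta=O_p(r_n)$, then
\[
\wh m(\wh\eta)=\wt m+\frac{Q(\eta,x_0)-m(\eta,x_0)}\eta\,(\wh\eta-\eta)+o_p(r_n).
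\]
\end{corollary}

Because $A$ does not depend on $\eta$, the level may also approach zero or one.

\begin{corollary}\label{co:drift}
Let Assumptions~\ref{as:1} and~\ref{as:4} hold, with $\eta$ and the law of $Y$ given $X$ varying with $n$. Suppose that $\underline\sigma_n=\inf_{\X_h}\sigma>0$ and that
\[
\sup_{x\in\X_h}\E\big[|\psi_i(\eta,Q(\eta,x))-m(\eta,x)|^{2+\xi}\big|X_i=x\big]\prec\underline\sigma_n^{2+\xi}N^{\xi/2},\qquad
(1-\eta)\,\Omega_n(t_n)^2\prec\eta\,\underline\sigma_n^2
\]
for some $\xi>0$ and some $t_n$ with $\sqrt{\eta(1-\eta)/N}\prec t_n<\min\{\eta,1-\eta\}$. Then
\[
\big(\wh m(\eta)-m(\eta,x_0)-b_n+O_p(\epsilon_n/\eta)\big)/s_n\xrightarrow{d}\mathcal N(0,1).
\]
\end{corollary}

For example, let $\eta\to1$ with $N(1-\eta)\to\infty$, as when few observations are trimmed. If $\E[|Y|^{2+\xi}|X=x]$ is bounded and $\underline\sigma_n$ is bounded away from zero, both conditions hold automatically. Indeed, $t_n=(1-\eta)/2$ gives $\Omega_n(t_n)=O((1-\eta)^{-1/(2+\xi)})$.

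\subsection{Several Covariates and General Smoothness}\label{sec:multi}
Now let $X\in\mathbb R^d$, $N=nh^d$, and $\X_h=\{x\in\X:\|x-x_0\|_\infty\le h\}$. Form $k_i$ with the product kernel, and let $w_i$ be local polynomial weights of any fixed degree. The degree $p$ is arbitrary. Fix constants $K,\xi,r_0,\delta>0$ with $[\eta-2\delta,\eta+2\delta]\subset(0,1)$, and a positive function $\beta$ with $\beta(t)\to0$ as $t\to0$.

\begin{assumption}\label{as:5}\,
\begin{enumerate}[label=(\alph*),nosep]
\item The data are i.i.d., $\X\ni x_0$ is convex with nonempty interior, $1/K\le f_X\le K$ on $\X_{r_0}$, and $k(0)>0$.
\item $\min_{\pi\in\Pol_p}\sup_{x\in\X_t}|m(u,x)-\pi(x)|\le\beta(t)$ for $|u-\eta|\le2\delta$ and $t\le r_0$.
\item $\E[|Y|^{2+\xi}|X=x]\le K$ and $v(x)\ge1/K$ on $\X_{r_0}$.
\end{enumerate}
\end{assumption}

A H\"older condition of order $s\le p+1$ gives $\beta(t)=Ct^s$. Jointly continuous second derivatives give $\beta(t)=o(t^2)$ for $p=2$.

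The proof of Lemma~\ref{le:helly} is one-dimensional. In general, I replace polynomials with the class
\[
\F_h=\Big\{\min_{0\le j\le J}\pi_j:\ J\ge0,\ \pi_j\in\Pol_p,\ \pi_j\ge\pi_{j-1}-2^{-j}\text{ on }\X_h\text{ for }1\le j\le J\Big\}.
\]

\begin{lemma}\label{le:min}
Under Assumption~\ref{as:5}, for all small $h$ and all $|u-\eta|\le\delta$, some $f\in\F_h$ satisfies $\sup_{x\in\X_h}\ell(u,f(x),x)\le C\beta(h)$. The constant $C$ depends only on $\eta,\delta,K,\xi$.
\end{lemma}

The constraints in $\F_h$ keep its stochastic error of order $N^{-1/2}$ in every dimension. Let $\wh f$ minimize $\sum_ik_i\rho_\eta(Y_i-f(X_i))$ over $\F_h$ to within $1/N$, and put $\wh m_\F=\sum_iw_i\psi_i(\eta,\wh f(X_i))$.

\begin{theorem}\label{th:multi}
Under Assumptions~\ref{as:4} and~\ref{as:5}, $\wh m_\F-\wt m=O_p(\beta(h)+N^{-1/2})$. If \eqref{C} also holds, then
\[
\wh m_\F-\wt m=O_p(\beta(h))+o_p(N^{-1/2}).
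\]
If moreover $\beta(h)\prec N^{-1/2}$, then $(\wh m_\F-m(\eta,x_0)-b_n)/s_n\xrightarrow{d}\mathcal N(0,1)$.
\end{theorem}

With continuous second derivatives, the last statement covers the local linear second stage at $h\asymp n^{-1/(d+4)}$ for every $d$. With $\beta(t)=Ct^s$ and a second stage of degree $p$, the first statement gives the rate $n^{-s/(2s+d)}$, which is optimal already for Gaussian location models \citep{Stone}. The minimization over $\F_h$ is not convex, and I make no claim about its computational cost.

\section{Bandwidth Choice and Inference}\label{sec:inf}
Under Theorem~\ref{th:main}(i), the asymptotic mean squared error, and hence the optimal bandwidth, are as in \citet{Olma}. By part (ii), however, inference based on the normal limit relies on \eqref{C}. The following estimator does not.

Take a larger bandwidth $a$, let $I=\{i:X_i\in\X_a\setminus\X_h\}$, and define the grid $\U_n=\{\eta\}\cup\{\eta\pm2^{-j}\delta:0\le j\le\log_2n\}$.
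\begin{enumerate}
\item For each $u\in\U_n$, let $\wh f_u$ minimize $\sum_{i\in I}\rho_u(Y_i-f(X_i))$ over $\F_a$ to within $1$. Let $\wh G(u,\cdot)\in\Pol_p$ be the least squares fit to $u\psi_i(u,\wh f_u(X_i))$, $i\in I$.
\item Let $\check q(x)$ be the smallest minimizer of $q\mapsto\max_{u\in\U_n}\{(u-\eta)q-\wh G(u,x)\}$.
\item Put $\check m=\sum_iw_i\psi_i(\eta,\check q(X_i))$ and $\check s^2=\sum_iw_i^2\big(\psi_i(\eta,\check q(X_i))-\check m\big)^2$.
\end{enumerate}

\begin{theorem}\label{th:unif}
Let $\mathcal M$ be the set of all laws satisfying Assumption~\ref{as:5} with given $\X$, $\beta$ and constants. If Assumption~\ref{as:4} holds, $h\prec a\prec1$, and $\beta(a)\prec N^{-1/2}$, then
\[
\sup_{P\in\mathcal M}\ \sup_{z\in\mathbb R}\left|\Prob_P\Big(\frac{\check m-m(\eta,x_0)-b_n}{\check s}\le z\Big)-\Phi(z)\right|\to0,
\]
where $\Phi$ is the standard normal distribution function.
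\end{theorem}

Given any bound $\bar b_n\ge|b_n|$, the interval $[\check m\pm(\bar b_n+z_{1-\alpha/2}\check s)]$ therefore has asymptotic coverage at least $1-\alpha$ uniformly, which is honesty in the sense of \citet{AK}. For a local linear second stage with $d=1$ and $|\partial_x^2m|\le M$, one can take $\bar b_n=\frac M2\sum_i|w_i|(X_i-x_0)^2$.

In that case, suppose that the functions $\partial_x^2m(u,\cdot)$, $|u-\eta|\le2\delta$, share a modulus of continuity $\omega(\cdot)$, and set $p=2$ and $\beta(t)=t^2\omega(2t)$. An admissible $a$ exists whenever $nh^5=O(1)$. If $\omega(t)=Ct^\gamma$ for some $\gamma>0$, then $a=h\log n$ works. Lemma~\ref{le:helly} can also replace Lemma~\ref{le:min} in the proof, so $\F_a$ can be replaced by $\Pol_2$. The first step is then $O(\log n)$ ordinary quantile regressions.

The pilot $\wh G(\eta,x_0)/\eta$ converges faster than $\check m$, but no normal approximation is claimed for it. As with undersmoothing, Theorem~\ref{th:unif} gives up a factor in the rate, which may diverge arbitrarily slowly, in exchange for a pivotal statistic.

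\section{Examples}\label{sec:ex}
\begin{example}[No density]
Let $Y=g_1(X)+g_2(X)\varepsilon$, where $g_1$ and $g_2>0$ are twice continuously differentiable and $\varepsilon$ is independent of $X$ with $\E\varepsilon_-<\infty$. For $p=2$, Assumption~\ref{as:2}(a) holds whether the law of $\varepsilon$ is continuous, discrete or singular. Condition \eqref{C} says that the $\eta$-quantile of $\varepsilon$ is unique.
\end{example}

\begin{example}[A rough quantile]
Let $x_0=0$ and $\gamma\in(0,1]$. Take a smooth function $\chi$ supported in $[-1,1]$ with $\chi'(0)=1$, and $c>0$ with $c\sup|\chi''|<\gamma/2$. For small $|x|$, let
\[
Q(u,x)=\operatorname{sgn}(u-\eta)|u-\eta|^{\gamma/2}+c|x|^\gamma\chi'\big((u-\eta)/x^2\big),
\]
with the last term equal to zero at $x=0$. This function is increasing in $u$ and satisfies \eqref{C}. The difference $G(u,x)-G(u,0)=c|x|^{2+\gamma}\chi((u-\eta)/x^2)$ has second $x$-derivative $O(|x|^\gamma)$ uniformly in $u$, and Assumption~\ref{as:2}(a) holds for both values of $p$. Theorem~\ref{th:main} thus applies to Olma's original estimator, although $Q(\eta,x)=c|x|^\gamma$.
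\end{example}

\begin{example}[Neighboring levels matter]
Let $x_0=0$ and $Q(u,x)=u+|x|^{1/2}\chi(u)$ for small $|x|$, where $\chi$ is smooth, $\chi(\eta)=1$, and $\int_0^\eta\chi=0$. Then $m(\eta,\cdot)$ is constant, but the loss is locally of order $(q-Q(\eta,x))^2$, so $\epsilon_n\asymp h$. Smoothness at the single level $\eta$ therefore does not control the trimming loss.
\end{example}

\section{Conclusions}\label{sec:con}
Smoothness of a truncated conditional expectation at neighboring levels is enough to control the first stage of its estimation. The two-stage estimator is then asymptotically normal under Stigler's condition for the unconditional trimmed mean, and a third stage removes that condition. I have proved necessity only at interior points with a quadratic first stage. It also remains open whether a convex first stage can replace $\F_h$ for all dimensions and orders of smoothness.

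\appendix
\numberwithin{lemma}{section}
\numberwithin{equation}{section}
\section{Proofs}
Constants $c,C>0$ may change from line to line. Without loss of generality, $Y_i=Q(U_i,X_i)$, where the $U_i$ are i.i.d.\ uniform and independent of the covariates. Write $Q_i=Q(\eta,X_i)$, $m_i=m(\eta,X_i)$, $T_i=(X_i-x_0)/h$, and let $\|\cdot\|$ be the supremum norm on $\X_h$.

For small $h$, the rescaled window $(\X_h-x_0)/h$ contains a fixed closed ball $B\not\ni0$ on which the kernel is bounded away from zero. Under Assumption~\ref{as:5}, this follows from convexity of $\X$. By Chebyshev's inequality, the local Gram matrix has eigenvalues bounded away from zero with probability tending to one. Hence, with probability tending to one,
\begin{equation}\label{eq:design}
\#\{i:X_i\in\X_h\}\le CN,\qquad |w_i|\le Ck_i,\qquad k_i\le C/N,\qquad \sum_iw_i=1 .
\end{equation}
I work on this event. It implies $\sum_ik_i\le C$ and $c/N\le\sum_iw_i^2\le C/N$. Since $u\psi_i(u,q)=uY_i-\rho_u(Y_i-q)$, each quantile regression maximizes the corresponding weighted sum of the $\psi_i$.

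\subsection{Auxiliary Lemmas}
Define $\zeta_i(u)=\one{U_i\le\eta}-u$, $e_i=(Y_i-m_i)\one{U_i\le\eta}$, and
\[
R_i(q)=(q-Y_i)_+\one{U_i>\eta}+(Y_i-q)_+\one{U_i\le\eta}\ge0 .
\]
Note that $Y_i\le Q_i$ if $U_i\le\eta$, and $Y_i\ge Q_i$ otherwise. Checking the two cases gives
\begin{align}
u\psi_i(u,Q_i)-u\psi_i(u,q)&=(q-Q_i)\zeta_i(u)+R_i(q),\label{eq:knight}\\
\eta(\psi_i(\eta,q)-m_i)&=e_i-(q-m_i)\zeta_i(\eta)-R_i(q).\label{eq:dec}
\end{align}
Given $X_i$, the variables $e_i$ and $\zeta_i(\eta)$ are centered and uncorrelated, with variances $\eta v(X_i)$ and $\eta(1-\eta)$. This yields the formula for $\sigma^2$. It also shows that
\[
\ell(\eta,q,x)=\E[R_i(q)|X_i=x]=\int_\eta^1(q-Q(z,x))_+dz+\int_0^\eta(Q(z,x)-q)_+dz .
\]
At most one of these integrals is nonzero, which proves the second equality in \eqref{eq:loss}. Taking $u=\eta\pm t$ in \eqref{eq:loss} gives
\begin{equation}\label{eq:dist}
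|q-Q(\eta,x)|\le\Omega_n(t)+\ell(\eta,q,x)/t\qquad\text{for }x\in\X_h .
\end{equation}

\begin{lemma}\label{le:cont}
Suppose that $G(u,\cdot)$ is continuous at $x_0$ for all $u$ near $\eta$. Put $q_-=Q(\eta,x_0)$ and $q_+=\lim_{u\downarrow\eta}Q(u,x_0)$. As $(u,x)\to(\eta,x_0)$, it holds that $q_-\le\liminf Q(u,x)\le\limsup Q(u,x)\le q_+$. In particular, $Q$ is bounded near $(\eta,x_0)$, and \eqref{C} holds if and only if $q_-=q_+$.
\end{lemma}
\begin{proof}
For $u\le\eta+t$, monotonicity gives $Q(u,x)\le(G(\eta+2t,x)-G(\eta+t,x))/t$. As $x\to x_0$, the right side tends to a limit no larger than $Q(\eta+2t,x_0)$. Now let $t\downarrow0$. The lower bound is symmetric, since $Q(\cdot,x_0)$ is left-continuous.
\end{proof}

\begin{lemma}\label{le:grid}
Let $[u_0-\delta,u_0+\delta]\subset(0,1)$ and $\phi(u)=\int_{u_0}^u(q-Q(z,x))dz$. Let $\bar\phi$ be the maximum of $\phi$ over $\{u_0\}\cup\{u_0\pm2^{-j}\delta:0\le j\le J\}$. Then
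\[
\ell(u_0,q,x)\le\bar\phi/\delta+2^{-J}\delta\,\big(Q(u_0+\delta,x)-Q(u_0-\delta,x)\big).
\]
\end{lemma}
\begin{proof}
The function $\phi$ is concave and $\phi(u_0)=0$. Take $u$ with $\phi(u)>0$, say $u>u_0$, and put $t=2^{-J}\delta$. If $u-u_0\ge t$, some grid point $u'\in(u_0,u]$ has $u'-u_0\ge\delta(u-u_0)$, because $\delta<1/2$. Concavity gives $\phi(u)\le\phi(u')/\delta$. If $u-u_0<t$, use $q>Q(u_0,x)$ to obtain $\phi(u)\le\phi(u_0+t)+t(Q(u_0+\delta,x)-Q(u_0,x))$.
\end{proof}

\subsection{Proof of Lemma~\ref{le:equiv}}
Put $t=A_1\tau_n$, with $A_1\ge1$ chosen below, and $D=\Omega_n(t)+\epsilon_n/t$. We may assume $D<\infty$. The infimum defining $\epsilon_n$ is attained at some nonrandom $\pi^*$, because the criterion is lower semicontinuous and has bounded sublevel sets by \eqref{eq:dist}. That inequality also gives $\|\pi^*-Q(\eta,\cdot)\|\le D$.

\emph{Step 1: stochastic bounds.} Let $c_i$ be functions of the covariates with $|c_i|\le Ck_i$. Given the covariates, $\sup_{|u-\eta|\le\tau_n}|\sum_ic_i\zeta_i(u)|$ has second moment at most $C\tau_n^2$. Also, $\sum_ik_iR_i(\pi^*(X_i))$ has mean at most $C\epsilon_n$. The coefficients of $\Delta\in\Pol_p$ in the variable $(x-x_0)/h$ are at most $C\|\Delta\|$ in absolute value. By Markov's inequality, there is therefore an $A_0$, not depending on $A_1$, such that with probability at least $1-\alpha/2$, for all $\Delta\in\Pol_p$ and $|u-\eta|\le\tau_n$,
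\begin{equation}\label{eq:events}
\begin{gathered}
\sum_ik_iR_i(\pi^*(X_i))\le A_0\epsilon_n,\qquad\Big|\sum_iw_i(\pi^*(X_i)-Q_i)\zeta_i(u)\Big|\le A_0\tau_nD,\\
\Big|\sum_ik_i\Delta(X_i)\zeta_i(u)\Big|+\Big|\sum_iw_i\Delta(X_i)\zeta_i(u)\Big|\le A_0\tau_n\|\Delta\|.
\end{gathered}
\end{equation}
From now on, let $\Delta=\wh\pi_u-\pi^*$. Optimality of $\wh\pi_u$ and \eqref{eq:knight} imply
\begin{equation}\label{eq:upper}
\sum_ik_iR_i(\wh\pi_u(X_i))\le A_0\epsilon_n+A_0\tau_n\|\Delta\|.
\end{equation}

\emph{Step 2: a lower bound on the same sum.} By equivalence of norms on $\Pol_p$, the rescaled polynomial $\Delta$ reaches absolute value at least $2c_1\|\Delta\|$ on $B$ and has derivative at most $C\|\Delta\|$. Partition $B$ into a fixed finite number of sufficiently short intervals. On one of them, either $\Delta\ge c_1\|\Delta\|$ throughout or $\Delta\le-c_1\|\Delta\|$ throughout.

For each interval, count the observations with $T_i$ in it and $U_i\in(\eta,\eta+t]$, and likewise with $U_i\in(\eta-t,\eta]$. These counts are binomial with means at least $2cNt$, and $Nt\ge\sqrt{N\eta(1-\eta)}\to\infty$. With probability tending to one, all of them exceed $cNt$.

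Every counted observation has $|Y_i-\pi^*(X_i)|\le2D$. On the interval just found, use those with $U_i>\eta$ if $\Delta$ is positive and those with $U_i\le\eta$ otherwise. This gives
\[
\sum_ik_iR_i(\wh\pi_u(X_i))\ge c_2t\,(c_1\|\Delta\|-2D),
\]
where $c_1,c_2$ do not depend on $A_1$.

\emph{Step 3: conclusion.} Choose $A_1\ge2A_0/(c_1c_2)$. Comparing the last display with \eqref{eq:upper} yields $\|\Delta\|\le CD$. By \eqref{eq:knight}, \eqref{eq:events}, \eqref{eq:upper} and $|w_i|\le Ck_i$,
\[
u\Big|\wh m(u)-\sum_iw_i\psi_i(u,Q_i)\Big|\le C(\epsilon_n+\tau_nD)\le C\big(\epsilon_n+\tau_n\Omega_n(A_1\tau_n)\big).
\]
The lemma follows, since $u\ge\eta/2$ for large $n$ and $\Omega_n$ is nondecreasing. The argument applies equally to any other weights that depend only on the covariates and are bounded by $Ck_i$ in absolute value. \qed

\subsection{Proof of Lemma~\ref{le:helly}}
For $u\ne\eta$, each inequality in \eqref{eq:sand} defines a closed half-space of the $(p+1)$-dimensional space $\Pol_p$. The inequalities for the two endpoints of $\U$ at $p+1$ distinct values of $x$ define a compact set. By compactness and Helly's theorem, it suffices to show that any $p+2$ of the inequalities have a common solution.

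Suppose that those indexed by $(\eta+t_j,x_j)$ have none. By Farkas' lemma, after discarding some indices, there are $\nu_j>0$ such that
\[
\sum_j\nu_jt_j\pi(x_j)=0\ \text{ for all }\pi\in\Pol_p,\qquad\sum_j\nu_j\big(H(\eta+t_j,x_j)+\theta\big)<0 .
\]
Put $\lambda_j=\nu_jt_j$ and $\bar Q(t,x)=H(\eta+t,x)/t$. By convexity of $H(\cdot,x)$, $\bar Q(t,x)$ is nondecreasing in $t\neq0$. Let $*$ denote an index that minimizes $|t_j|$, and put $g=\bar Q(t_*,\cdot)$. If $\lambda_j>0$ then $t_j\ge t_*$, and if $\lambda_j<0$ then $t_j\le t_*$. In both cases $\lambda_jg(x_j)\le\lambda_j\bar Q(t_j,x_j)$. Therefore
\begin{equation}\label{eq:farkas}
\sum_j\lambda_jg(x_j)<-\theta\sum_j\nu_j\le-\theta\,|\lambda_*|/|t_*| .
\end{equation}

If the $x_j$ take at most $p+1$ distinct values, then $g$ agrees on them with an element of $\Pol_p$. The left side of \eqref{eq:farkas} is then zero, a contradiction.

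Otherwise, there are $p+2$ distinct points, with range $L'\le L$. A linear functional on these points that annihilates $\Pol_p$ is a multiple of the divided difference of order $p+1$. So $\lambda_j=\lambda/\prod_{i\ne j}(x_j-x_i)$ for some $\lambda$, and $|\lambda|\le|\lambda_*|(L')^{p+1}$. By the recursion and the mean value theorem for divided differences, the divided difference of $g$ equals $(g^{(p)}(x')-g^{(p)}(x''))/(p!L')$ for some $x',x''\in\mathcal I$. Hence
\[
\Big|\sum_j\lambda_jg(x_j)\Big|\le|\lambda_*|(L')^{p+1}\frac{\omega}{|t_*|\,p!\,L'}\le\theta\,\frac{|\lambda_*|}{|t_*|},
\]
which again contradicts \eqref{eq:farkas}. This proves \eqref{eq:sand}.

The left side of \eqref{eq:sand} is concave in $u$ and vanishes at $\eta$. On $[0,1]\setminus\U$ it is therefore at most $\theta|u-\eta|/\delta\le\theta/\delta$. The bound on $\ell$ follows from \eqref{eq:loss}. \qed

\subsection{Proofs of Theorem~\ref{th:main} and Its Corollaries}
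\begin{proof}[Proof of Theorem~\ref{th:main}(i)]
I first show that $\epsilon_n=o(h^2)$.

\emph{Assumption~\ref{as:2}(a) with $p=2$.} Apply Lemma~\ref{le:helly} on $\X_h$ with a small fixed $\delta$. Since $\partial_x^2G$ is uniformly continuous near $(\eta,x_0)$, one can take $\omega=o(1)$, and so $\epsilon_n=o(h^2)$. The same bound holds uniformly when $\eta$ is replaced by any level in a small neighborhood of it.

\emph{Assumption~\ref{as:2}(a) with $p=1$.} Let $M(\delta)$ be the supremum of $|\partial_x^2H(u,x)|$ over $|u-\eta|\le\delta$ and $x$ in a fixed small neighborhood of $x_0$. Then $M(\delta)\to0$ as $\delta\to0$. For fixed small $\delta$, Lemma~\ref{le:helly} gives \eqref{eq:sand} with $\theta\le4M(\delta)h^2$. Denote the left side of \eqref{eq:sand} by $\phi_x(u)$. Then
\[
\phi_x(\eta\pm\delta)=2\phi_x(\eta\pm\delta/2)-\Gamma_\pm(x)\le2\theta-\Gamma_\pm(x),
\]
where $\Gamma_\pm(x)=G(\eta\pm\delta,x)-2G(\eta\pm\delta/2,x)+G(\eta,x)$. By \eqref{C} and the absence of an atom, $Q(\cdot,x_0)$ is constant on neither $(\eta-\delta,\eta)$ nor $(\eta,\eta+\delta)$. Thus $\Gamma_\pm(x_0)>0$, and $\phi_x(\eta\pm\delta)<0$ for all $x\in\X_h$ when $n$ is large. By concavity, $\phi_x<0$ outside $\U$, so $\epsilon_n\le4M(\delta)h^2$ eventually. Now let $\delta\to0$.

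\emph{Assumption~\ref{as:2}(b).} The definition of $\ell$ gives $\ell(\eta,q,x)=\int_{Q(\eta,x)}^q(F(y|x)-\eta)dy$. Take $q=\pi(x)$, where $\pi$ is the tangent to $Q(\eta,\cdot)$ at $x_0$. Uniformly on $\X_h$, the range of integration has length $O(h^2)$ and the integrand is $o(1)$.

By \eqref{C}, $\Omega_n(t_n)\to0$ whenever $t_n\to0$. Lemma~\ref{le:equiv} with $\tau_n=N^{-1/2}$ now gives $\wh m(\eta)-\wt m=o_p(h^2+N^{-1/2})$.

Finally, $\wt m$ is an ordinary local linear estimator. Its regression function is twice continuously differentiable, and its conditional variance is continuous at $x_0$. Hence $b_n=\frac12\mu\,\partial_x^2m(\eta,x_0)h^2+o_p(h^2)$ and $Ns_n^2\to V$ in probability \citep[Chapter~3]{FG}. Its outcome is bounded in absolute value by $C(1+Y_-)$, so Lyapunov's theorem applies conditionally on the covariates and gives \eqref{eq:clt}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(ii)]
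By Lemma~\ref{le:cont}, $q_-<q_+$ and $Q$ is bounded near $(\eta,x_0)$.

\emph{Step 1: two nearly optimal thresholds.} By the first case above, every level near $\eta$ admits a quadratic with loss at most $\bar\epsilon_n=o(h^2)=o(N^{-1/2})$ on $\X_h$. Choose $t_n$ with $\bar\epsilon_n\prec t_n\prec N^{-1/2}$, and let $\pi_\pm$ be such quadratics for the levels $\eta\pm t_n$. By \eqref{eq:dist} at those levels, $\|\pi_\pm\|\le C$. From \eqref{eq:loss},
\[
0\le\ell(\eta,q,x)=\ell(u,q,x)+\int_\eta^u(q-Q(z,x))dz .
\]
Take $u=\eta\pm t_n$ and $q=\pi_\pm(x)$. The equality shows that $\sup_{\X_h}\ell(\eta,\pi_\pm(x),x)=o(N^{-1/2})$. The inequality at $x_0$ shows that $\pi_+(x_0)\ge q_+-\bar\epsilon_n/t_n$ and $\pi_-(x_0)\le q_-+\bar\epsilon_n/t_n$. Pass to a subsequence along which the polynomials $z\mapsto\pi_\pm(x_0+hz)$ converge. Their limits $P_\pm$ satisfy $P_+(0)>P_-(0)$.

\emph{Step 2: comparison with the estimator.} Let $d_i^\pm=\psi_i(\eta,\wh\pi_\eta(X_i))-\psi_i(\eta,\pi_\pm(X_i))$. By optimality, $\sum_ik_id_i^\pm\ge0$. Also $\sum_ik_iT_id_i^\pm=O_p(N^{-1/2})$. To see this, subtract $\psi_i(\eta,Q_i)$ from both terms of $d_i^\pm$. Bound the first sum by Lemma~\ref{le:equiv} with weights $k_iT_i$, and the second by \eqref{eq:knight} and Markov's inequality.

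At an interior point, $w_i=k_i(\gamma_0+\gamma_1T_i)$ with $\gamma_0\to1/f_X(x_0)$ and $\gamma_1\to0$ in probability. Hence $\sum_iw_id_i^\pm\ge-o_p(N^{-1/2})$. By \eqref{eq:dec} and Step~1,
\[
\eta\sqrt N\,\big(\wh m(\eta)-m(\eta,x_0)-b_n\big)\ge\max\{W_0+W_+,\,W_0+W_-\}-o_p(1),
\]
where $W_0=\sqrt N\sum_iw_ie_i$ and $W_\pm=-\sqrt N\sum_iw_i(\pi_\pm(X_i)-m_i)\zeta_i(\eta)$.

\emph{Step 3: the limit.} By Lyapunov's theorem, $(W_0,W_+,W_-)$ has a centered normal limit in which the first coordinate is independent of the others. The limit of $W_0$ has positive variance because $v(x_0)>0$. So does that of $W_+-W_-$, whose variance is a positive multiple of $\int k^2(P_+-P_-)^2$. The limit of $(W_0+W_+,W_0+W_-)$ is therefore nondegenerate, and its maximum is positive with probability greater than $1/2$.

Since $nh^5=O(1)$, it holds that $\sqrt N(b_n-\mathcal Bh^2)=o_p(1)$. Hence, for some $c>0$,
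\[
\limsup_{n\to\infty}\Prob\big(\sqrt N(\wh m(\eta)-m(\eta,x_0)-\mathcal Bh^2)>c\big)>1/2,
\]
which is incompatible with \eqref{eq:clt}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:est}]
Lemma~\ref{le:equiv} with $\tau_n=Cr_n$, for arbitrarily large $C$, gives $\wh m(\wh\eta)=\sum_iw_i\psi_i(\wh\eta,Q_i)+o_p(r_n)$. Moreover, $\psi_i(u,Q_i)-\psi_i(\eta,Q_i)=(u-\eta)(Q_i-\psi_i(\eta,Q_i))/u$. The claim follows because $\sum_iw_i(Q_i-\psi_i(\eta,Q_i))$ converges in probability to $Q(\eta,x_0)-m(\eta,x_0)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:drift}]
By \eqref{eq:design}, $s_n\ge c\,\underline\sigma_nN^{-1/2}$, and the moment condition implies Lyapunov's condition for $\wt m$. Take $\tau_n=\sqrt{\eta(1-\eta)/N}$, so that $\tau_n\prec t_n\le2\eta(1-\eta)$. Lemma~\ref{le:equiv} gives $\wh m(\eta)-\wt m=O_p(\epsilon_n/\eta+\tau_n\Omega_n(t_n)/\eta)$. The second term is $o(\underline\sigma_nN^{-1/2})$ by assumption.
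\end{proof}

\subsection{Proofs of Lemma~\ref{le:min} and Theorem~\ref{th:multi}}
By Assumption~\ref{as:5}(c) and Markov's inequality, $|Q(u,x)|\le C$ for $|u-\eta|\le2\delta$ and $x\in\X_{r_0}$.

\begin{proof}[Proof of Lemma~\ref{le:min}]
Write $\beta=\beta(h)$, and let $h$ be so small that $8\beta\le\delta$. For $|z-\eta|\le2\delta$, choose $P_z\in\Pol_p$ with $\|G(z,\cdot)-P_z\|\le\beta$. Choose $J$ with $8\beta\le2^{-J}\delta<16\beta$. For $0\le j\le J$, put
\[
t_j=2^{j-J}\delta,\qquad\bar Q_j=\frac{G(u+t_j,\cdot)-G(u,\cdot)}{t_j},\qquad\pi_j=\frac{P_{u+t_j}-P_u+2\beta}{t_j}.
\]
On $\X_h$, it holds that $Q(u,\cdot)\le\bar Q_j\le\pi_j\le\bar Q_j+4\beta/t_j$, and $\bar Q_j$ is nondecreasing in $j$. Thus $\pi_j\ge\pi_{j-1}-4\beta/t_{j-1}\ge\pi_{j-1}-2^{-j}$, and $f=\min_j\pi_j$ belongs to $\F_h$.

Apply Lemma~\ref{le:grid} with $u_0=u$ and $q=f(x)$. Since $f(x)\ge Q(u,x)$, it holds that $\phi(u-t_j)\le0$. Also $\phi(u+t_j)=t_j(f(x)-\bar Q_j(x))\le4\beta$. Hence $\ell(u,f(x),x)\le4\beta/\delta+C\beta$.
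\end{proof}

For a nonrandom function $f$, let $Z_i(f)=\min\{f(X_i),Y_i\}-\E[\min\{f(X_i),Y_i\}|X_i]$. Estimated functions are substituted after this expectation is taken. Since $u\psi_i(u,q)=\min\{q,Y_i\}-(1-u)q$,
\begin{equation}\label{eq:Z}
u\psi_i(u,f(X_i))=G(u,X_i)-\ell(u,f(X_i),X_i)+Z_i(f).
\end{equation}

\begin{lemma}\label{le:emp}
Let Assumption~\ref{as:5}(c) hold, let $h\le r_0$, and condition on the covariates. Let $k_i\in[0,C/N]$ be any weights that vanish for $X_i\notin\X_h$ and have $\sum_ik_i\le C$. Let $|c_i|\le Ck_i$. Then
\[
\E\sup_{f\in\F_h}\Big|\sum_ic_iZ_i(f)\Big|\le CN^{-1/2}.
\]
Further, for fixed $f^*\in\F_h$ and any $\gamma,M>0$,
\[
\E\sup\Big|\sum_ic_i(Z_i(f)-Z_i(f^*))\Big|\le C(M\gamma+M^{-\xi})^{1/4}N^{-1/2},
\]
where the supremum is over $f\in\F_h$ with $\sum_ik_i|f(X_i)-f^*(X_i)|\le\gamma$.
\end{lemma}
\begin{proof}
Let $g(q,y)=\min\{q,y\}-\min\{q,0\}$. As a function of $q$, it is monotone and $1$-Lipschitz, with values between $0$ and $y$. Put $g_f(x,y)=g(f(x),y)$, so that $Z_i(f)$ is $g_f(X_i,Y_i)$ minus its conditional mean. Define $\|\varphi\|_k^2=\sum_ik_i\varphi(X_i,Y_i)^2$ and $\Lambda^2=\sum_ik_i(1+|Y_i|)^2$. Then $\E\Lambda^2\le C$.

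For $\pi\in\Pol_p$, the subgraph $\{z<g_\pi(x,y)\}$ is a fixed Boolean combination of $\{z<\pi(x)\}$, $\{\pi(x)<y-z\}$, $\{z<0\}$ and $\{z<y\}$. These subgraphs form a VC class. For $s\le1$, the functions $g_\pi$ can therefore be covered by $(C/s)^C$ balls of $\|\cdot\|_k$-radius $s\Lambda$ centered in the class \citep[Lemmas~2.6.15 and~2.6.17, Theorem~2.6.7]{vdVW}.

Let $L$ be the smallest integer with $2^{-L}\le s/2$. The constraints defining $\F_h$ give $\pi_j\ge\pi_L-2^{-L}$ for $j>L$. So every $f\in\F_h$ is uniformly within $s/2$ of a minimum of $L+1$ polynomials. Monotonicity of $g(\cdot,y)$ implies
\[
\big|g(\min_jq_j,y)-g(\min_jq_j',y)\big|\le\max_j|g(q_j,y)-g(q_j',y)|.
\]
Cover each of the $L+1$ components at radius $s\Lambda/(2\sqrt{L+1})$. This shows that the log covering number of $\{g_f:f\in\F_h\}$ at radius $s\Lambda$ is at most $C\log^2(e/s)$.

Now symmetrize with independent random signs $\varepsilon_i$. Given the data, the process $\sqrt N\sum_i\varepsilon_ic_i\varphi(X_i,Y_i)$ is sub-Gaussian with respect to $C\|\cdot\|_k$. Let $\varrho\le\Lambda$ be the supremum of $\|\varphi\|_k$ over the relevant set of functions $\varphi=g_f$ or $\varphi=g_f-g_{f^*}$. By Dudley's entropy bound \citep[Lemma~2.3.6, Corollary~2.2.8]{vdVW}, $\sqrt N$ times the expectation in the lemma is at most
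\[
C\,\E\Big[\Lambda\int_0^{\varrho/\Lambda}\log(e/s)\,ds\Big]\le C\,\E\sqrt{\Lambda\varrho}\le C(\E\varrho^2)^{1/4}.
\]
The first claim follows from $\varrho\le\Lambda$. The second follows from
\[
|g_f-g_{f^*}|^2\le\min\{|f-f^*|,|y|\}^2\le M|f-f^*|+M^{-\xi}|y|^{2+\xi}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:multi}]
Let $f^*$ be given by Lemma~\ref{le:min} for $u=\eta$, and put $\bar\ell=\sum_ik_i\ell(\eta,\wh f(X_i),X_i)$. By \eqref{eq:Z} and near-optimality of $\wh f$,
\begin{align}
\bar\ell&\le C\beta(h)+N^{-1}+\sum_ik_i\big(Z_i(\wh f)-Z_i(f^*)\big),\label{eq:m1}\\
\eta|\wh m_\F-\wt m|&\le C\bar\ell+\Big|\sum_iw_i\big(Z_i(\wh f)-Z_i(f^*)\big)\Big|+\Big|\sum_iw_i\big(Z_i(f^*)-Z_i(Q(\eta,\cdot))\big)\Big|.\label{eq:m2}
\end{align}
The last sum is conditionally centered with variance at most $C\|f^*-Q(\eta,\cdot)\|^2/N$, and this norm is bounded by \eqref{eq:dist}. The first bound in Lemma~\ref{le:emp} then proves the first claim. It also shows that $\bar\ell=o_p(1)$.

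Under \eqref{C}, $\lim_{t\to0}\limsup_n\Omega_n(t)=0$. Using \eqref{eq:dist} with small fixed $t$ gives $\|f^*-Q(\eta,\cdot)\|\to0$ and $\sum_ik_i|\wh f(X_i)-f^*(X_i)|=o_p(1)$. Apply the second bound in Lemma~\ref{le:emp} with $M=\gamma^{-1/2}$ and $\gamma\to0$ slowly. All three sums displayed in \eqref{eq:m1} and \eqref{eq:m2} are then $o_p(N^{-1/2})$, which proves the second claim. The third follows from $s_n\ge cN^{-1/2}$ and Lyapunov's theorem for $\wt m$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:unif}}
It suffices to prove convergence along an arbitrary sequence of laws in $\mathcal M$. All constants below are uniform over $\mathcal M$.

\emph{Step 1: the pilot.} Let $\mathbf b(x)$ be the vector of monomials of degree at most $p$ in $(x-x_0)/a$. Since $h\prec a$, the set $((\X_a\setminus\X_h)-x_0)/a$ eventually contains $B$. With probability tending to one, therefore, $|I|\ge cna^d$ and $S=|I|^{-1}\sum_I\mathbf b(X_i)\mathbf b(X_i)^\top$ has eigenvalues at least $c$. Lemma~\ref{le:emp}, on $\X_a$ with weights $\one{i\in I}/|I|$, gives
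\[
\bar Z=\sup_{f\in\F_a}\Big\||I|^{-1}\sum_{i\in I}\mathbf b(X_i)Z_i(f)\Big\|_\infty=O_p\big((na^d)^{-1/2}\big).
\]
As in \eqref{eq:m1}, simultaneously for all $u\in\U_n$,
\[
|I|^{-1}\sum_{i\in I}\ell(u,\wh f_u(X_i),X_i)\le C\beta(a)+|I|^{-1}+2\bar Z .
\]
The least squares weights $\mathbf b(x)^\top S^{-1}\mathbf b(X_i)/|I|$ reproduce $\Pol_p$ and are at most $C/|I|$ in absolute value for $x\in\X_a$. Applying them to the three terms of \eqref{eq:Z} yields
\[
E_n=\max_{u\in\U_n}\sup_{x\in\X_a}|\wh G(u,x)-G(u,x)|\le C\big(\beta(a)+|I|^{-1}+\bar Z\big)=o_p(N^{-1/2}).
\]

\emph{Step 2: the threshold.} Fix $x\in\X_h$ and define
\[
\bar\phi(q)=\max_{u\in\U_n}\{(u-\eta)q-G(u,x)+G(\eta,x)\}.
\]
Replacing $G$ by $\wh G$ changes this function by at most $2E_n$, and $\check q(x)$ minimizes the result. Since $\bar\phi(Q(\eta,x))=0$, it follows that $\bar\phi(\check q(x))\le4E_n$. By Lemma~\ref{le:grid},
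\begin{equation}\label{eq:small}
\sup_{x\in\X_h}\ell(\eta,\check q(x),x)\le4E_n/\delta+C/n=o_p(N^{-1/2}).
\end{equation}

\emph{Step 3: normality.} By \eqref{eq:Z} and \eqref{eq:small},
\[
\eta\big(\check m-m(\eta,x_0)-b_n\big)=\sum_iw_iZ_i(\check q)+o_p(N^{-1/2}).
\]
Condition on all covariates and on $(Y_i)_{i\in I}$. Then $\check q$ is fixed, and the variables $Z_i=Z_i(\check q)$ with $X_i\in\X_h$ are independent and centered. Their moments of order $2+\xi$ are bounded, since $|g(q,y)|\le|y|$.

To bound their variances from below, write $q=\check q(X_i)$ and $\ell_i=\ell(\eta,q,X_i)$, and suppose $\ell_i\le1$. On $\{U_i\le\eta\}$, \eqref{eq:dist} gives $Y_i-\min\{q,Y_i\}=R_i(q)\le|q-Q_i|\le C$. Since $R_i(q)$ has mean $\ell_i$, the second moment of this difference given $U_i\le\eta$ is at most $C\ell_i$. The standard deviation of $Z_i$ is thus at least $\sqrt\eta\,(\sqrt{v(X_i)}-C\sqrt{\ell_i})$. By \eqref{eq:small}, this exceeds some $c>0$ for all $i$ in the window, with probability tending to one.

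Let $\varsigma_n^2$ be the conditional variance of $\sum_iw_iZ_i$. Then $\varsigma_n^2\asymp1/N$ on this event, and Lyapunov's theorem gives $\sum_iw_iZ_i/\varsigma_n\xrightarrow{d}\mathcal N(0,1)$.

\emph{Step 4: the standard error.} The function $m(\eta,\cdot)$ is bounded, so its approximating polynomial on $\X_t$ has Lipschitz constant at most $C/t$. Hence $|m(\eta,x)-m(\eta,x_0)|\le2\beta(t)+Ch/t$ for $x\in\X_h$ and small $t\ge h$. With $t=\sqrt h$, this tends to zero. It follows that $\check m-m(\eta,x_0)=o_p(1)$, and that $\eta(\psi_i(\eta,\check q(X_i))-\check m)=Z_i+o_p(1)$ uniformly over the window.

The $Z_i^2$ are conditionally independent and uniformly integrable, and $\max_iw_i^2/\sum_jw_j^2\le C/N$. By the weak law of large numbers for weighted sums, $\sum_iw_i^2Z_i^2=\varsigma_n^2+o_p(1/N)$. Therefore $\eta\check s/\varsigma_n\to1$ in probability, and the theorem follows from Slutsky's lemma. \qed

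\end{document}
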